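# Two Piles of Factors: A Pigeonhole Proof of the AR-Boost Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the training error theorem of Saha *et al.* for Adaptive Regularized Boosting (AR-Boost). Each boosting round offers two reweighting factors, and each example receives one and misses the other. We look at a single example, the lightest misclassified one, and compare the product of the factors it received with the product of those it missed. This gives the theorem with its exact constants, without a surrogate loss, a potential function or a product of normalizers. Changing one inequality gives the margin theorem, and changing one parameter covers the multiclass case. Finally, we show that the threshold for exponential decay in the original statement must be strict.

## 1 Introduction

Boosting builds an accurate classifier from a weighted vote of inaccurate ones. AR-Boost, introduced by Saha *et al.* [1], modifies AdaBoost [2] by adding the constant $\frac12\log\rho$ to each voting coefficient. Its main guarantee [1, Theorem 1] is an exponential bound on the training error. A companion result [1, Theorem 2] bounds the fraction of examples with small margin.

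The usual proofs of such bounds have two tasks: (1) follow a sum over the whole sample through all the rounds, and (2) compare that sum with the number of errors. Our proof uses two observations about one example instead. If $k$ examples are misclassified, then *one of them has final weight at most $1/k$*. Moreover, being misclassified means that *the factors it missed have a product no larger than the factors it received*. Both products are therefore bounded, and together they contain every factor in the run.

Section 2 reviews earlier proofs, and Section 3 specifies the algorithm. Section 4 proves both theorems from scratch and compares the argument with its predecessors. Section 5 treats multiclass classification, and Section 6 concludes.

## 2 Background and Related Work

Freund and Schapire [2] analyzed AdaBoost using unnormalized weights. They bounded the total weight from above by a recursion, and from below by the contribution of the misclassified examples. This is the closest earlier proof, and the idea that misclassified examples must be heavy, and hence few, is theirs. Schapire and Singer [3] gave the now standard proof, which dominates the error by the exponential loss and identifies that loss with a product of normalizers. Schapire *et al.* [4] obtained margin bounds by the same kind of calculation. The proofs in [1] follow [3,4], and a recent treatment by Balsubramani [5] also derives the AdaBoost rate from an identity for the exponential loss.

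Kivinen and Warmuth [6] studied the fact that AdaBoost's update gives the latest mistakes a prescribed total weight. Rätsch and Warmuth [7] analyzed a version with a target margin; their coefficient formula becomes that of AR-Boost at the negative target $-\frac{\rho-1}{\rho+1}$. Nock and Nielsen [8] used a rational update that needs no separate normalization. Lemma 1 below is an instance of this familiar description of the update.

The vote has also been read as a comparison of two products [2,9]. Bounding the smaller of two likelihoods through their product is the idea behind the Bhattacharyya bound [10]. Our contribution is to apply that pairing to the normalized factors of one example chosen by pigeonhole. We are not aware of an earlier proof in this form.

## 3 AR-Boost for Binary Classification

We are given examples $(\mathbf x_i,y_i)$, $i=1,\dots,n$, with $y_i\in\{-1,1\}$. Fix $\rho\ge1$, and write

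$$p=\frac{\rho}{\rho+1},\qquad q=\frac1{\rho+1},\qquad \kappa=p-q=\frac{\rho-1}{\rho+1}.$$

**Algorithm 1.** Binary AR-Boost [1]

Give each example weight $1/n$. In round $t=1,2,\dots$:

1. Obtain a weak classifier $h_t$ with values in $\{-1,1\}$, and let $\varepsilon_t$ be the total weight of its mistakes. If $\varepsilon_t\ge p$, discard it and stop.
2. Set $\alpha_t=\frac12\log\frac{\rho(1-\varepsilon_t)}{\varepsilon_t}$.
3. Multiply the weights of the mistakes by $e^{2\alpha_t}$, and rescale all weights to sum to 1.

After $T$ completed rounds, output the sign of $F(\mathbf x)=\sum_{t=1}^T\alpha_th_t(\mathbf x)$.

As in [1], we take $\varepsilon_t>0$, so that $\alpha_t$ is defined. In every completed round, both $\alpha_t$ and the *goodness* $\gamma_t=p-\varepsilon_t$ are positive. We call an example *misclassified* if $yF(\mathbf x)\le0$, and write $\mathsf e_{\mathsf{tr}}$ for the fraction of such examples. Since ties count as errors, the bounds hold under any tie-breaking rule. All products below run over $t=1,\dots,T$.

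## 4 Analysis by Pigeonhole

We first record what a single round does, and then bound the training error and the margin distribution.

### 4.1 Training Error

**Lemma 1.** *Including the rescaling, round $t$ multiplies the weight of an example by*

$$a_t=\frac{p}{\varepsilon_t}\ \text{ if } h_t \text{ is wrong on it},\qquad b_t=\frac{q}{1-\varepsilon_t}\ \text{ if } h_t \text{ is right on it}.$$

*In particular, $a_t/b_t=e^{2\alpha_t}$.*

*Proof.* Just before rescaling, the mistakes weigh $\rho(1-\varepsilon_t)$ and the other examples weigh $1-\varepsilon_t$. These totals are in the ratio $\rho:1$, so rescaling makes them $p$ and $q$. At the start of the round they were $\varepsilon_t$ and $1-\varepsilon_t$. □

**Theorem 1** ([1, Theorem 1])**.** *If $\gamma_t\ge\gamma\ge0$ in every round, then*

$$\mathsf e_{\mathsf{tr}}\le\exp\left(-\frac{T\gamma(\gamma-\kappa)}{2pq}\right)=\prod_{t}\exp\left(-\frac{(\rho+1)^2}{2\rho}\gamma^2+\frac{\rho^2-1}{2\rho}\gamma\right).\tag{1}$$

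*In particular, the training error decays exponentially in $T$ when $\gamma>\frac{\rho-1}{\rho+1}$.*

*Proof.* Suppose $k\ge1$ examples are misclassified, as otherwise there is nothing to prove. The final weights sum to 1, so one of these examples, $(\mathbf x,y)$, has final weight at most $1/k$. Split the factors $a_1,b_1,\dots,a_T,b_T$ into two piles: those this example received, with product $W$, and those it missed, with product $W'$.

The example started with weight $1/n$, so $W\le n/k$. Round $t$ contributes $a_t/b_t$ to $W'/W$ if $h_t(\mathbf x)=y$, and $b_t/a_t$ otherwise, so $W'/W=e^{2yF(\mathbf x)}\le1$. Hence $\prod_t a_tb_t=WW'\le(n/k)^2$, which says that

$$\mathsf e_{\mathsf{tr}}^2\le\prod_t\frac{\varepsilon_t(1-\varepsilon_t)}{pq}.\tag{2}$$

If $\gamma\le\kappa$, the bound in (1) is at least 1 and holds trivially. Otherwise $\varepsilon_t\le p-\gamma<q\le\frac12$, so

$$\varepsilon_t(1-\varepsilon_t)\le(p-\gamma)(q+\gamma)=pq-\gamma(\gamma-\kappa).$$

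Substituting into (2) and using $1-z\le e^{-z}$ gives (1). □

For $\rho=1$, this is AdaBoost's bound $e^{-2\gamma^2T}$. Inequality (2) is exactly the square of the round-by-round bound $\mathsf e_{\mathsf{tr}}\le\prod_tZ_t$ obtained inside the proof in [1], so that sharper form is retained too.

The statement in [1] also asserts exponential decay at $\gamma=\frac{\rho-1}{\rho+1}$. There the bound (1) equals 1, and Appendix A shows that the assertion is false. The strict inequality in Theorem 1 is therefore necessary.

### 4.2 Margin Distribution

Let $\mathsf e^\theta_{\mathsf{tr}}$ be the fraction of training examples with $yF(\mathbf x)\le\theta\sum_t\alpha_t$. This is the empirical quantity that enters the generalization analysis of [1].

**Theorem 2** ([1, Theorem 2])**.** *For every $\theta>0$,*

$$\mathsf e^\theta_{\mathsf{tr}}\le\left(\sqrt{\rho^{1+\theta}}+\frac1{\sqrt{\rho^{1-\theta}}}\right)^{T}\prod_t\sqrt{\varepsilon_t^{1-\theta}(1-\varepsilon_t)^{1+\theta}}.\tag{3}$$

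*Proof.* Suppose there are $k\ge1$ such examples, and form the two piles for one of least final weight. Again $W\le n/k$, while now $W'/W=e^{2yF(\mathbf x)}\le\prod_t(a_t/b_t)^\theta$. Thus $\prod_ta_tb_t=WW'\le(n/k)^2\prod_t(a_t/b_t)^\theta$, or

$$\left(\mathsf e^\theta_{\mathsf{tr}}\right)^2\le\prod_t\left(\frac{\varepsilon_t}{p}\right)^{1-\theta}\left(\frac{1-\varepsilon_t}{q}\right)^{1+\theta}.$$

This is the square of (3), because

$$\left(p^{1-\theta}q^{1+\theta}\right)^{-1/2}=\frac{\rho+1}{\sqrt{\rho^{1-\theta}}}=\sqrt{\rho^{1+\theta}}+\frac1{\sqrt{\rho^{1-\theta}}}.\qquad\square$$

### 4.3 What Has Been Simplified?

The passage from (2) to (1) is the usual scalar estimate. The saving lies in reaching (2).

The route of [1,3] rewrites the update in symmetric exponential form and unrolls it to express the exponential loss as a product of normalizers $Z_t$. It then dominates the error by that loss. Finally, it substitutes $\alpha_t$ into $Z_t=\varepsilon_te^{\alpha_t}+(1-\varepsilon_t)e^{-\alpha_t}$ and combines the resulting square roots.

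The route of [2] avoids the loss, but keeps a second, unnormalized system of weights. It needs a recursion for their total, a square-root lower bound on the weight of each misclassified example, and a simplification of the quotient of these two bounds.

Our proof uses only the algorithm's own weights, whose total never changes. The one computation is Lemma 1. After it, the right side of (2) requires no simplification, since it is just the reciprocal of the product of all the factors.

The arguments are related, as one expects of elementary proofs of the same inequality: $a_tb_t=Z_t^{-2}$ and $W=e^{-yF(\mathbf x)}/\prod_tZ_t$. Pairing $W$ with $W'$ makes it unnecessary to derive either identity.

## 5 AR-Boost for Multiclass Classification

With $C\ge2$ classes, put $\bar\rho=\rho(C-1)$. The multiclass algorithm of [1] accepts weak classifiers with $\varepsilon_t<\bar\rho/(\bar\rho+1)$ and gives them coefficients

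$$\bar\alpha_t=\log\frac{\bar\rho(1-\varepsilon_t)}{\varepsilon_t}.$$

It multiplies the weights of mistakes by $e^{\bar\alpha_t}$, rescales, and finally predicts by weighted plurality. Inequality (2) and Theorem 1 hold for this algorithm with $\bar\rho$ in place of $\rho$ throughout, including in the definition of goodness. The verification is in Appendix B.

## 6 Conclusion

We proved the training error bound for AR-Boost by splitting its reweighting factors into two piles. The pigeonhole principle bounds one pile, and misclassification bounds the other by the first. The same argument gives the margin bound with its original constants, includes AdaBoost as the case $\rho=1$, and extends to multiclass voting.

## Appendix

### A Failure of Decay at the Threshold

Take $\rho=3$ and $n=4$, so that $p=\frac34$ and $\kappa=\frac12$. Let $h$ be wrong on the first example only, and let the weak learner return $h$ and $-h$ alternately.

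Under uniform weights, $h$ has error $\frac14$, and Lemma 1 gives the new weights $(\frac34,\frac1{12},\frac1{12},\frac1{12})$. Under these weights, $-h$ has error $\frac14$, and the update restores the uniform weights.

Every round therefore has $\gamma_t=\frac12=\kappa$ and $\alpha_t=\log3$. For every odd $T$ we have $F=(\log3)\,h$, so the training error is $\frac14$ and does not tend to zero. □

### B Derivation of the Multiclass Bound

Set $\alpha_t=\bar\alpha_t/2>0$. The update is then that of Algorithm 1 with parameter $\bar\rho$, so Lemma 1 applies.

If an example is misclassified, the vote for its true class is at most the vote for some other class, and hence at most the vote for all other classes combined. For that example,

$$\frac{W'}{W}=\exp\left(\sum_{t:\,h_t\text{ right}}\bar\alpha_t-\sum_{t:\,h_t\text{ wrong}}\bar\alpha_t\right)\le1.$$

This inequality is the only place where the proof of Theorem 1 uses the voting rule, so the rest of that proof applies unchanged. □
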